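# Capacitated power dominating set problem: a short proof of the characterization of minimal forbidden propagation sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing measurement devices with a bounded number of channels in an electrical network leads to the capacitated power dominating set problem. Lucci, Delle Donne, and Escalante recently modeled it by integer programs whose constraints exclude forbidden propagation sets. Their method rests on a characterization of the minimal such sets by chordless cycles of a precedence digraph. We prove this characterization in a few lines from a single identity: if a set of propagations minimally imposes a cycle, then its targets are exactly the vertices of that cycle. The proof needs no correspondence between propagations and arcs, and no counting. We also give self-contained proofs that their two formulations are correct and admit polynomial-time lazy separation.

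## 1 Introduction

The state of a power network can be recovered from a few phasor measurement units, because Kirchhoff's laws carry information beyond the buses that are measured directly (Baldwin et al., 1993). Minimizing the number of units gives the power dominating set problem (Haynes et al., 2002; Brueni & Heath, 2005). If each unit can measure only a bounded number of lines, one obtains the *capacitated power dominating set* problem (CPDS); see Korkali & Abur (2009) and Carvalho et al. (2018) for models with this restriction.

Building on their preliminary work (Lucci et al., 2025), Lucci et al. (2026) approach CPDS through *forbidden propagation sets* (FPSs), that is, sets of monitoring steps whose prerequisites are circular. Their main structural result, Proposition 2 of that paper, characterizes minimal FPSs by chordless cycles. They also prove that excluding the minimal FPSs gives a correct integer linear programming (ILP) formulation (their Proposition 5), and they use the characterization to generate its constraints.

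The only earlier proof of the characterization that we know is theirs. It first shows that a set minimally imposing a cycle has no repeated targets (their Lemma 2), and then that its elements correspond bijectively to the arcs of the cycle (their Proposition 1). Three further arguments (their Lemmas 3–5) pass between cycles and sets through this bijection and reach contradictions by comparing cardinalities.

We compare the *vertices* of a cycle with the *targets* of the propagations, without asking which propagation imposes which arc. Two elementary ingredients are shared with the original proof: the precedences of a propagation all enter its target, and a chord yields a shorter cycle. That proof also compares vertex sets of cycles, but it obtains these comparisons from the bijection. Here they come straight from the definition of minimality, and they turn out to be sufficient. The no-repetition lemma, the bijection, and the cardinality comparisons all become unnecessary.

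The correctness of the formulations depends on a separate and older principle: a collection of monitoring steps can be scheduled exactly when its prerequisites are acyclic. Versions of it appear in logic programming (Fages, 1994), in the valid orientations of Guo et al. (2008), and in the chain-twist criterion of Cameron et al. (2024). For this part we use the standard ordering argument, given for zero forcing by Han & Liang (2026, Proposition 2.17), and claim no new idea.

Section 2 fixes the terminology, Section 3 proves the characterization, Section 4 treats the formulations, and Section 5 concludes. No result of the cited papers is assumed. In summary:

- We derive the full characterization of minimal FPSs, including the uniqueness of their cycle, from one three-sentence lemma.
- We deduce that an FPS is minimal exactly when its cardinality equals the length of a shortest cycle of its precedence digraph.
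- We prove the correctness of both FPS-based formulations together and recover polynomial-time lazy separation.

## 2 Capacitated power dominating set problem

We follow the terminology of Lucci et al. (2026). Let $G=(V,E)$ be a finite simple graph. The open neighborhood, closed neighborhood, and degree of $v$ are $N(v)$, $N[v]$, and $\delta(v)$.

Our digraphs have no loops. Cycles are directed and simple, and may have length two. A cycle $C$ has vertex set $V(C)$ and length $|C|$. A *chord* of $C$ is an arc outside $C$ with both ends in $V(C)$.

**Remark 1.** If $C$ has a chord $(a,b)$, then this arc and the path of $C$ from $b$ to $a$ form a cycle on a proper subset of $V(C)$. If $C$ is chordless, then any cycle with all its vertices in $V(C)$ uses only arcs of $C$, and therefore equals $C$.

An instance of CPDS consists of $G$, a set $V_P\subseteq V$ of *zero-injection* vertices, and an integer $k\ge 0$. A *$k$-capacitated function* $\rho$ has a domain $S_\rho\subseteq V$ and assigns to each $u\in S_\rho$ a set $\rho(u)\subseteq N(u)$ with $|\rho(u)|\le k$. Vertices become monitored in two ways.

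**Domination rule (DR).** The vertices of $X_\rho=S_\rho\cup\bigcup_{u\in S_\rho}\rho(u)$ are monitored.

**Propagation rule (PR).** If $u\in V_P$, $v\in N(u)$, and all of $N[u]\setminus\{v\}$ is monitored, then $v$ is monitored.

For $X\subseteq V$, let $\operatorname{cl}(X)$ be the smallest superset of $X$ closed under (PR). It is obtained from $X$ by applying (PR) to add one new vertex at a time, for as long as possible. The *monitored set* of $\rho$ is $M(\rho)=\operatorname{cl}(X_\rho)$. When $M(\rho)=V$, we call $\rho$ a *$k$-capacitated power dominating function*. CPDS asks for such a function minimizing $|S_\rho|$.

### 2.1 Propagations and precedence digraph

A *propagation* is an element of $A_P=\{(u,v):u\in V_P,\ v\in N(u)\}$. The propagation $(u,v)$ has *target* $v$ and *imposes* the arcs, or *precedences*,

$$(z,v),\qquad z\in N[u]\setminus\{v\}.$$

In particular, a propagation imposes only arcs that enter its target.

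For $F\subseteq A_P$, the *precedence digraph* $D_F$ has vertex set $V$ and all arcs imposed by members of $F$. We put $D=D_{A_P}$, and we write

$$T(F)=\{v:(u,v)\in F\text{ for some }u\}$$

for the set of targets of $F$. The set $F$ has no *redundant incoming propagations* if its members have pairwise distinct targets.

## 3 Forbidden propagation sets

**Definition 1** (Lucci et al., 2026). Let $F\subseteq A_P$.

1. $F$ *imposes* a cycle $C$ if $C$ is a cycle of $D_F$. It *minimally imposes* $C$ if, in addition, no proper subset of $F$ imposes $C$.
2. $F$ is a *forbidden propagation set* (FPS) if it imposes some cycle. It is a *minimal FPS* if, in addition, no proper subset of $F$ is an FPS.

Since $D_F$ grows with $F$, in both cases it is equivalent to test only the subsets $F\setminus\{p\}$, as in the original definition.

### 3.1 Minimality in forbidden propagation sets

The characterization needs only the following observation.

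**Lemma 1.** *If $F$ imposes a cycle $C$, then $V(C)\subseteq T(F)$. If $F$ minimally imposes $C$, then $V(C)=T(F)$.*

*Proof.* Every vertex of $C$ is entered by an arc of $C$, so it is the target of a propagation in $F$. A propagation whose target lies outside $V(C)$ imposes no arc of $C$, so it can be deleted without destroying $C$. If $F$ minimally imposes $C$, it therefore contains no such propagation. ∎

We can now prove the main result, which is Proposition 2 of Lucci et al. (2026) together with their Lemma 4.

**Proposition 1.** *Let $F\subseteq A_P$ be an FPS and let $\tilde F\subseteq F$.*

1. *If $\tilde F$ minimally imposes a chordless cycle $C$ of $D_F$, then $\tilde F$ is a minimal FPS.*
2. *If $\tilde F$ is a minimal FPS, then $D_{\tilde F}$ has exactly one cycle. If, moreover, $F$ has no redundant incoming propagations, then this cycle is chordless in $D_F$.*

*Proof.* For part 1, let $F'\subseteq\tilde F$ impose a cycle $C'$. By Lemma 1,

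$$V(C')\subseteq T(F')\subseteq T(\tilde F)=V(C).$$

Both cycles lie in $D_F$, where $C$ is chordless, so $C'=C$ by Remark 1. Since $\tilde F$ minimally imposes $C$, we get $F'=\tilde F$.

For part 2, no proper subset of $\tilde F$ imposes a cycle, so $\tilde F$ minimally imposes every cycle of $D_{\tilde F}$. By Lemma 1, all these cycles have the same vertex set $T(\tilde F)$. By Remark 1, none of them has a chord in $D_{\tilde F}$, and hence there is only one, say $C$. If $F$ has no redundant incoming propagations, then no member of $F\setminus\tilde F$ has its target in $T(\tilde F)=V(C)$, so none of them adds a chord to $C$. ∎

The last sentence of the proof explains an example of Lucci et al. (2026). Let $G$ be the hexagon $abcdef$ with $V_P=\{a,c,e\}$. The minimal FPS $\{(a,b),(c,d),(e,f)\}$ has targets $b,d,f$ and imposes the cycle $b\to d\to f\to b$. Adding the propagation $(a,f)$ repeats the target $f$ and creates the chord $(b,f)$. Thus the hypothesis on redundancy cannot be dropped.

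### 3.2 Forbidden propagation sets of minimum cardinality

Lemma 1 also gives a test for minimality with no hypothesis on redundancy.

**Corollary 1.** *Let $F$ be an FPS and let $C$ be a shortest cycle of $D_F$. Choosing for each arc of $C$ one propagation of $F$ that imposes it gives an FPS of cardinality $|C|$, and $F$ contains no smaller FPS. In particular, $F$ is minimal if and only if $|F|=|C|$.*

*Proof.* The chosen set imposes $C$ and has at most $|C|$ elements. If $F'\subseteq F$ imposes a cycle $C'$, then Lemma 1 gives $|F'|\ge|T(F')|\ge|C'|\ge|C|$. ∎

## 4 Integer linear programming formulations

We recall the two formulations of Lucci et al. (2026). Let $A_D=\{(u,v):\delta(u)>k,\ v\in N(u)\}$. The variables are $s\in\{0,1\}^V$, $w\in\{0,1\}^{A_D}$, and $y\in\{0,1\}^{A_P}$. With the abbreviation

$$d_v(s,w)=s_v+\sum_{u\in N(v):\,\delta(u)\le k}s_u+\sum_{u\in N(v):\,\delta(u)>k}w_{uv},$$

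formulation FPS-IP minimizes $\sum_{v\in V}s_v$ subject to

$$d_v(s,w)+\sum_{u\in N(v)\cap V_P}y_{uv}\ge 1\qquad\text{for all }v\in V,\tag{1}$$

$$\sum_{v\in N(u)}w_{uv}\le k\,s_u\qquad\text{for all }u\in V\text{ with }\delta(u)>k,\tag{2}$$

$$\sum_{(u,v)\in F}y_{uv}\le|F|-1\qquad\text{for all minimal FPSs }F.\tag{3}$$

For an arc $e$ of $D$, let $\varphi(e)$ be the set of propagations imposing $e$. For a cycle $C$ of $D$, let $\varphi(C)=\bigcup_{e\in C}\varphi(e)$. Formulation EFPS-IP replaces (3) with

$$\sum_{(u,v)\in\varphi(C)}y_{uv}\le|C|-1\qquad\text{for all cycles }C\text{ of }D.\tag{4}$$

A pair $(s,w)$ satisfying (2) *encodes* the $k$-capacitated function $\rho$ with $S_\rho=\{u:s_u=1\}$, where $\rho(u)=N(u)$ if $\delta(u)\le k$ and $\rho(u)=\{v:w_{uv}=1\}$ otherwise. By (2), $w_{uv}=1$ forces $s_u=1$. Hence $d_v(s,w)\ge1$ if and only if $v\in X_\rho$.

The next lemma is the scheduling principle discussed in the introduction.

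**Lemma 2.** *Let $X\subseteq V$. Then $\operatorname{cl}(X)=V$ if and only if $X\cup T(R)=V$ for some $R\subseteq A_P$ that is not an FPS. In that case, $R$ can be chosen without redundant incoming propagations.*

*Proof.* If $\operatorname{cl}(X)=V$, list $X$ first and then the other vertices as (PR) adds them. Let $R$ consist of the one propagation used for each added vertex. All arcs of $D_R$ point forward in the list, so $R$ is not an FPS.

Conversely, given $R$, list $V$ in a topological order of the acyclic digraph $D_R$. Each $v\notin X$ is the target of some $(u,v)\in R$, and all of $N[u]\setminus\{v\}$ precedes $v$. By induction along the list, every vertex belongs to $\operatorname{cl}(X)$. ∎

**Proposition 2.** *FPS-IP and EFPS-IP are correct formulations for CPDS. More precisely, in each of them, every feasible solution encodes a $k$-capacitated power dominating function, and for every such function $\rho$ there is a feasible solution with $\{u:s_u=1\}=S_\rho$.*

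*Proof.* Enlarging $\rho(u)$ to $N(u)$ whenever $u\in S_\rho$ and $\delta(u)\le k$ preserves $S_\rho$ and cannot shrink $M(\rho)$. After this change, $\rho$ is encoded by its incidence vectors $(s,w)$. It thus suffices to show that a pair $(s,w)$ encoding a function $\rho$ extends to a feasible solution if and only if $M(\rho)=V$.

Identify $y$ with $R=\{(u,v):y_{uv}=1\}$. Constraints (1) say that $X_\rho\cup T(R)=V$. Constraints (3) say that $R$ contains no minimal FPS, that is, $R$ is not an FPS. For FPS-IP, the claim is therefore Lemma 2 with $X=X_\rho$.

For EFPS-IP, observe that for any cycle $C$ the sets $\varphi(e)$, $e\in C$, are disjoint, because the arcs of $C$ enter different vertices. If $R$ imposes $C$, it meets all these sets and violates (4). If $R$ is not an FPS and has no redundant incoming propagations, then for every $C$ it misses one of these sets and meets each of the others at most once, so (4) holds. Lemma 2 again gives the claim. ∎

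### 4.1 Dynamic generation of constraints

Let $(s,w,y)$ be a binary vector satisfying (1) and (2), and let $\rho$ be the encoded function. A lazy-separation routine must either confirm that $M(\rho)=V$ or return a violated constraint.

The set $M(\rho)$ is computed by applying the two rules. If $M(\rho)\ne V$, let

$$F=\{(u,v)\in A_P: y_{uv}=1,\ v\notin M(\rho)\}.$$

By (1), $T(F)=V\setminus M(\rho)$. Since $\operatorname{cl}(M(\rho))=M(\rho)\neq V$, Lemma 2 shows that $F$ is an FPS. By Lemma 1, its cycles contain only unmonitored vertices. This recovers Lemma 6 of Lucci et al. (2026).

Breadth-first search from each vertex finds a shortest cycle $C$ of $D_F$, and Corollary 1 turns it into a minimal FPS $\tilde F\subseteq F\cap\varphi(C)$ with $|\tilde F|=|C|$. The vector $y$ violates both (3) for $\tilde F$ and (4) for $C$. All these steps take polynomial time. The use of shortest cycles to separate inequalities of this kind is classical; see Grötschel et al. (1985).

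## 5 Conclusions and future work

The characterization of minimal forbidden propagation sets follows from the identity $V(C)=T(F)$, valid whenever $F$ minimally imposes $C$. Together with a topological ordering, this point of view also accounts for the FPS-based formulations and their lazy separation.

The proofs in Section 3 use only that all arcs imposed by a propagation enter the same vertex. They therefore hold unchanged for any finite family of rules in which a set of monitored vertices causes one other vertex to become monitored. It would be interesting to test whether formulations of this type are computationally competitive for other propagation processes of this form.
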